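# The Approximation Threshold of Matroid Intersection Cover for Partition Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximability of matroid intersection cover as a function of the number $k$ of matroids. For partition matroids with unit capacities the problem is hypergraph edge coloring, and the greedy algorithm has ratio $k$. For this case we give a randomized polynomial-time algorithm with ratio $(1/4+\epsilon)k$, for every $\epsilon>0$ and all sufficiently large $k$. Assuming the Unique Games Conjecture and $NP\not\subseteq BPP$, we show that the constant $1/4$ is optimal. Assuming only $NP\not\subseteq BPP$, we rule out ratio $k/51$ for large $k$. Under the latter assumption, the known $O(k)$-approximations for general matroids are therefore optimal up to a constant factor.

Keywords: Matroid Intersection, Set Cover, Hypergraph Coloring, Hardness of Approximation

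## 1. Introduction

The **cover number** $\alpha(M)$ of a set system $M=(X,\mathcal I)$ is the least number of members of $\mathcal I$ whose union is $X$. Im, Moseley and Pruhs [12] asked how well it can be approximated when $M$ is an intersection of a few matroids.

> **Matroid Intersection Cover Problem:** Given loopless matroids $M_i=(X,\mathcal I_i)$ for $i\in[k]$, cover $X$ with as few sets from $\bigcap_i\mathcal I_i$ as possible.

In this paper a *partition matroid* always has unit capacities, so an independent set meets each part at most once. View the parts of $k$ such matroids as vertices and the elements as hyperedges. The problem then asks for an optimal edge coloring of a $k$-partite hypergraph, in which parallel edges are allowed. The algorithm of [12] reduces the standard types of matroids to this case and then colors greedily. We determine the best ratio for this case, asymptotically in $k$ and assuming the Unique Games Conjecture and $NP\not\subseteq BPP$.

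### 1.1. Background

The ratio obtained in [12] is $k$ for partition matroids and $O(k)$ for graphic, laminar and transversal matroids. Arndt et al. [3] gave the first ratio for general matroids that depends only on $k$. It is now known that $1+\sum_i(\alpha(M_i)-1)$ sets always suffice [1, 2], and that such a cover can be found in polynomial time [6]. This is a $k$-approximation.

These analyses compare the output with $\max_i\alpha(M_i)$. Projective planes show that this comparison cannot give a general bound below $k-1$.

Much less is known about hardness. For three partition matroids, a ratio below $4/3$ is NP-hard [12, 20]. Ratio $k^{1-\epsilon}$ is NP-hard when $k$ is polynomial in $|X|$ [4]. We know of no earlier lower bound that is linear in $k$.

For the packing problem, which asks for one large common independent set, the threshold was recently shown to be $(1/4+o(1))k$ [24]. Neither half of that result transfers directly to covering. Repeated packing loses a logarithmic factor. In the other direction, one large common independent set says nothing about the cost of covering the other elements.

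### 1.2. Our Results

Our two main theorems are the following.

**Theorem 1.** *For every $\epsilon>0$ there are an integer $k_0$ and a randomized polynomial-time algorithm that, given $k\ge k_0$ partition matroids, finds with high probability a cover within a factor $(1/4+\epsilon)k$ of optimal.*

**Theorem 2.** *Assume $NP\not\subseteq BPP$. Let $\epsilon>0$, and fix a sufficiently large $k$. For matroid intersection cover with $k$ partition matroids:*

- *No randomized polynomial-time algorithm has ratio $k/51$.*
- *If the Unique Games Conjecture holds, then none has ratio $(1/4-\epsilon)k$.*

Theorem 1 follows from a statement about arbitrary graphs. Here $\chi$ denotes the chromatic number.

**Theorem 3.** *For every $\epsilon>0$ there is $\eta>0$ with the following property. A graph $G$ with maximum degree at most $\Delta$ and $\chi(G)\le\eta\Delta$ can be colored with at most $(1/4+\epsilon)\Delta$ colors in expected polynomial time.*

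The exponents in the running times are large, but they depend only on $\epsilon$.

Section 3 proves Theorems 1 and 3. The constant $1/4$ has a simple source. A greedy independent set does poorly when the neighborhoods that it deletes contain many edges. Suppose that the densest small vertex sets keep a fraction $\tau$ of their edges inside. Since $\chi(G)$ is small, such a set contains many independent vertices. If we take them together, each deletes only a $1-\tau$ fraction of a new neighborhood. The loss per vertex is then $\tau(1-\tau)\le 1/4$.

Section 4 proves Theorem 2. The main difficulty is that a cover must include the elements that come from violated constraints, and the Unique Games Conjecture has imperfect completeness. We arrange that the region around the violated constraints is a forest, where they can be repaired at negligible cost. Section 5 lists consequences for other problems.

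## 2. Related Results

Reed conjectured that $\chi\le\lceil(\Delta+1+\omega)/2\rceil$, where $\omega$ is the clique number [23]. For large $\Delta$ it is known that $\chi\le\lceil0.881(\Delta+1)+0.119\omega\rceil$ [11]. In our setting these bounds correspond to ratios of about $k/2$ and $0.881k$. The recent proof of the Alon–Kim conjecture [21] bounds the chromatic index of a $k$-uniform hypergraph by $k-1+1/k+o(1)$ times its maximum degree, as the degree grows.

Our potential function is a weighted form of the Motzkin–Straus program [19]. Measuring a greedy step by the edges inside a neighborhood goes back to Shearer [25]. Section 3.3 uses Shearer's polynomial for the local lemma [26], which Harvey, Srivastava and Vondrák [10] also used to guide a rounding process. The shattering argument in Section 3.4 follows Beck [5].

Feige and Kilian [8] introduced the use of many overlapping solutions to pass from packing hardness to covering hardness. Lee, Svensson and Thiery [16] reduced bounded-degree constraint satisfaction to $k$-dimensional matching with an affine-plane gadget. Our gadget has the same purpose but allows a much larger alphabet. It is a family of qualitatively independent partitions, in the sense of [9].

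Lee and Manurangsi [15] combined an expander predicate with random sparsification to prove $k/4$ hardness for independent sets in $k$-claw-free graphs. We use both ideas, together with the long code framework of [14]. Tuples with resampled coordinates appear in [22].

Some of our lemmas also imply bounds for packing. Those bounds overlap with [24], and we claim no priority for them. Our proofs do not use [24].

## 3. Coloring with a Quarter of the Maximum Degree

Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer. It suffices to find a coloring with $(1/4+O(\epsilon))\Delta$ colors. Set
$$\theta=\epsilon/400,\qquad \sigma=\epsilon/20,\qquad s_0=1,\qquad s_{j+1}=\lceil12s_j^2/\sigma^3\rceil,\qquad s=s_{8/\sigma}.$$
We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods, and $x(A)$ for $\sum_{e\in A}x_e$.

In Sections 3.1 and 3.2, $H$ is a nonempty graph with maximum degree at most an integer $D$, and $\chi(H)\le8\sigma^2D/s$. It follows that $D\ge1/\epsilon$, and that
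$$\text{any }8\sigma^2D\text{ or more vertices of }H\text{ include an independent set of size }s.\tag{1}$$

### 3.1. Every State Has a Good Move

A *state* is a pair $(I,x)$. Here $I$ is an independent set of $H$, each $x_e$ is a multiple of $\theta/D$ in $[0,2/(\epsilon D)]$, and $x$ vanishes on $N[I]$. A vertex $e$ is *live* if $x_e>0$. Its *value* is
$$\phi_e=\frac{1+\epsilon}4\,\mathbf 1[e\in I]+x_e\big(2-x(N(e))-\epsilon Dx_e\big).$$

There are two kinds of moves.

- An *adjustment* changes $x_e$ by $\pm\theta/D$ at one live vertex, within the allowed range.
- A *selection* adds a set $S$ to $I$ and sets $x$ to zero on $N[S]$. The set $S$ must be a nonempty independent set of at most $s$ live vertices. It must also be connected when vertices at distance at most 3 are joined.

The *gain* $g_e$ of a move at $e$ is the change in $\phi_e$. Its *cost* $c_e$ is $|g_e|$ plus the absolute change in $x_e$.

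**Lemma 4.** *For every state with $x\ne0$ and all positive vertex weights $w$, some move satisfies $\sum_ew_eg_e\ge\theta\sum_ew_ec_e$.*

*Proof.* Suppose that no move does. Moves affect only live vertices, so we omit all other vertices from neighborhoods. Scale $w$ so that the largest weight of a live vertex is 1.

Let $K_{ef}=(w_e+w_f)/2$ for adjacent $e,f$, let $K_{ee}=\epsilon Dw_e$, and let the other entries of $K$ be zero. Then
$$\sum_ew_e\phi_e=\frac{1+\epsilon}4w(I)+2\sum_ew_ex_e-x^{\mathsf T}Kx.$$
Put $P_e=(Kx)_e$ and $\beta=1+4\theta$. For a vertex set $Z$ define
$$P_e(Z)=\sum_{f\in Z}K_{ef}x_f,\qquad Q(Z)=\sum_{e\in Z}x_eP_e(Z),\qquad \pi(Z)=\sum_{e\in Z}w_ex_e.$$

*Step 1: adjustments.* Let $h=\theta/D$. Changing $x_e$ by $\pm h$ has weighted gain $\pm2h(w_e-P_e)-\epsilon Dh^2w_e$ and weighted cost at most $h(2P_e+4w_e)$. Hence
$$\pm2(w_e-P_e)<\theta(2P_e+5w_e)$$
whenever that move is allowed. A decrease is always allowed, and it gives $P_e\le\beta w_e$. Then $x_e\le\beta/(\epsilon D)$, so an increase is allowed as well. Thus every live $e$ satisfies
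$$|P_e-w_e|\le4\theta w_e.\tag{2}$$
Since $2P_e$ is at least both $\pi(N[e])$ and $w_ex(N[e])$, we also have
$$\pi(N[e])\le3w_e,\qquad x(N[e])\le2\beta.\tag{3}$$

*Step 2: selections.* Consider selecting $S$, and let $Z=N[S]$. By (3), $\pi(Z)\le3w(S)$. By (2), the weighted gain is
$$\frac{1+\epsilon}4w(S)-2\sum_{f\in Z}x_f(w_f-P_f)-Q(Z)\ \ge\ \Big(\frac{1+\epsilon}4-24\theta\Big)w(S)-Q(Z).$$
The weighted cost is at most $w(S)+3\pi(Z)+2\sum_{f\in Z}x_fP_f\le19w(S)$. Therefore
$$Q(N[S])>\Big(\frac14+\frac\epsilon8\Big)w(S).\tag{4}$$
Both sides of (4) are additive over sets at distance at least 4 from each other. So (4) holds for every nonempty independent set of at most $s$ live vertices.

*Step 3: a set that violates (4).* Define $u_t(y)=y/(1+ty)$ and $t_j=8-j\sigma$. We construct independent sets $S_j$ of live vertices with $|S_j|=s_j$, $w(S_j)\ge1$ and
$$\sum_{f\in N[S_j]}x_fu_{t_j}(w_f)\le\frac{\beta+\sigma}4\,w(S_j).\tag{5}$$
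Let $S_0$ consist of one live vertex of weight 1. Then (5) follows from (3), because $u_8\le1/8$.

Given $S_j$, put $Z=N[S_j]$ and $t=t_{j+1}$, and let
$$Y=\{f\in Z:P_f(Z)>\beta u_t(w_f)\}.$$
On $[0,1]$ we have $u_t\le(1+\sigma)u_{t_j}$. So (2) and (5) give
$$Q(Z)\le\frac{\beta(1+\sigma)(\beta+\sigma)}4w(S_j)+\beta\pi(Y)\le\Big(\frac14+\frac\epsilon{16}\Big)w(S_j)+\beta\pi(Y).$$
Comparing with (4), we get $\pi(Y)\ge\sigma$. If $t=0$, then $Y$ is empty by (2), which is a contradiction. It therefore suffices to construct $S_{j+1}$ when $t>0$.

Since $x_f\le2/(\epsilon D)$, we have $w(Y)\ge10\sigma^2D$. Since $|Y|\le2Ds_j$, the vertices of weight below $\sigma^2/s_j$ contribute at most $2\sigma^2D$ to this sum. So $Y$ has at least $8\sigma^2D$ vertices of weight at least $\sigma^2/s_j$. By (1), they include an independent set $S_{j+1}$ of size $s_{j+1}$. Its weight is at least $12s_j/\sigma$, and hence
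$$\sum_{f\in Z}x_fu_t(w_f)\le\pi(Z)\le3s_j\le\frac\sigma4w(S_{j+1}).\tag{6}$$

Let $e\in S_{j+1}$. Since $e\in Y$,
$$\sum_{f\in N(e)\setminus Z}K_{ef}x_f=P_e-P_e(Z)\le\frac{\beta tw_e^2}{1+tw_e}.$$
The AM–GM inequality, applied to each factor, gives $(w_e+w_f)(1+tw_e)(1+tw_f)\ge8tw_ew_f$. For $f\in N(e)$ this says that $u_t(w_f)\le K_{ef}(1+tw_e)/(4tw_e)$. Consequently
$$\sum_{f\in N(e)\setminus Z}x_fu_t(w_f)\le\frac\beta4w_e.$$
Summing over $e\in S_{j+1}$ and adding (6) proves (5) for $j+1$. □

### 3.2. Sampling Independent Sets

In every state with $x\ne0$ there is a distribution on moves such that
$$\mathbb E g_e\ge\theta\,\mathbb E c_e\quad\text{for every vertex }e.\tag{7}$$
Otherwise the convex hull of the vectors $g-\theta c$ would miss the nonnegative orthant. A strictly separating vector, perturbed to be positive, would then contradict Lemma 4. There are $|V(H)|^{O(s)}$ moves, so linear programming finds such a distribution.

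Let $m=\lceil\epsilon D\rceil$. A *run* consists of $m$ rounds, each as follows.

1. Set $I=\emptyset$. Set $x_e=0$ if $e$ was output in an earlier round, and $x_e=1/D$ otherwise.
2. While $x\ne0$, make a random move that satisfies (7).
3. Output $I$.

Let $C$ be the union of the $m$ outputs. A set $F$ of at most $D$ vertices is *served* if
$$|C\cap F|\ge4m\big(|F|/D-11\epsilon\big).$$

**Lemma 5.** *A run takes expected time polynomial in $|V(H)|$ and $D$. For a constant $\lambda=\lambda(\epsilon)>0$, there are nonnegative supermartingales $\Psi_F$, each starting at $e^{-\lambda\epsilon m}$, with two properties.*

- *If $\Psi_F$ ends at a value at most 1, then $F$ is served.*
- *Each move changes $\Psi_F$ only for those $F$ that meet one vertex set of diameter at most $3s+1$.*

*Proof.* The total cost $\sum_ec_e$ of any move lies between $\theta/D$ and a constant $B=B(\epsilon)$. By (7), each move raises $\sum_e\phi_e$ by at least $\theta^2/D$ in expectation. Every $|\phi_e|$ is bounded in terms of $\epsilon$, so the expected number of moves is polynomial.

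Let $\lambda=\theta/B$. For one move, $g(F)$ satisfies $|g(F)|\le B$ and $\mathbb Eg(F)\ge\theta\,\mathbb E|g(F)|$. Hence
$$\mathbb Ee^{-\lambda g(F)}\le1-\lambda\mathbb Eg(F)+\lambda^2B\,\mathbb E|g(F)|\le1.$$
Let $G_F$ be the sum of $g(F)$ over all moves so far, and put $\Psi_F=e^{-\lambda(G_F+\epsilon m)}$. This is a supermartingale. The second property holds because a selection changes values only within distance 2 of $S$, and an adjustment only within one closed neighborhood.

A round starts with $\phi(F)\ge(1-\epsilon)|F\setminus C|/D$, and it ends with $\phi(F)=\frac{1+\epsilon}4|I\cap F|$. Summing over the rounds,
$$\Big(\frac{1+\epsilon}4+\frac mD\Big)|C\cap F|\ge(1-\epsilon)\frac{m|F|}D+G_F.$$
The coefficient on the left is at most $(1+9\epsilon)/4$. So $F$ is served if $G_F\ge-\epsilon m$. □

### 3.3. A Local Lemma for Supermartingales

Each move is local, but its probability depends on the whole state. The usual local lemma does not apply, and we use the following version.

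**Lemma 6.** *Let $\Gamma$ be a graph on $W$ with maximum degree at most $d$. Consider a process that stops almost surely and has finitely many outcomes at each step. Let $\Psi_v$, $v\in W$, be nonnegative supermartingales that start at $p\le1/(4d+4)$. Suppose that in every outcome of every step, the vertices whose $\Psi_v$ changes form a clique. Say that $v$ fails if $\Psi_v$ ends above 1.*

*(a) All vertices of a given independent set $A$ fail with probability at most $p^{|A|}$.*

*(b) No vertex fails with probability at least $(1-2p)^{|W|}$.*

*Proof.* A step changes at most one factor of $\prod_{v\in A}\Psi_v$. So this product is a supermartingale, and (a) follows.

For $A\subseteq W$ let $q_A(z)=\sum_J\prod_{v\in J}(-z_v)$, where $J$ ranges over the independent subsets of $A$. For $v\in A$,
$$q_A=q_{A-v}-z_v\,q_{A\setminus N[v]}.\tag{8}$$
Let $\mathcal R$ be the set of $z\ge0$ at which all $q_A$ are positive. Wherever $z\ge0$ and all $q_A$ are nonnegative, (8) shows that $q_A$ cannot increase as $A$ grows. In particular $q_W\le1$ on $\mathcal R$. Also every $z_v<1$ there, since $q_{\{v\}}=1-z_v$.

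At $z=(p,\dots,p)$, induction on $|A|$ using (8) gives
$$q_A/q_{A-v}\ge1-p(1-2p)^{-d}\ge1-2p.$$
So $\Psi$ starts in $\mathcal R$, with $q_W(\Psi)\ge(1-2p)^{|W|}$.

Since only a clique changes, one step changes $q_W(\Psi)$ by exactly $-\sum_vq_{W\setminus N[v]}(\Psi)(\Psi'_v-\Psi_v)$, where $\Psi'$ is the new vector. Thus $q_W(\Psi)$ is a submartingale until $\Psi$ leaves $\mathcal R$.

Consider a step that leaves $\mathcal R$, and the first point of the segment from $\Psi$ to $\Psi'$ at which some $q_A$ vanishes. At that point $q_W\le q_A=0$. Since $q_W$ is affine on the segment and starts positive, $q_W(\Psi')\le0$. The stopped submartingale therefore ends at most at the indicator of never leaving $\mathcal R$. It is bounded above by 1, so optional stopping proves (b). □

### 3.4. Reducing Every Degree

Let $\rho=1/\epsilon$.

**Lemma 7.** *There is $\eta'=\eta'(\epsilon)>0$ with the following property. Let $G$ have $n\ge2$ vertices, maximum degree at most $\Delta$, and $\chi(G)\le\eta'\Delta$. Put $D=\lceil(1+\epsilon)\epsilon\Delta\rceil$ and $m=\lceil\epsilon D\rceil$. In expected time polynomial in $n$ and $\Delta$, one can find $m\rho$ independent sets whose removal leaves maximum degree at most $\Delta-4m(\rho-14)$.*

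*Proof.* Since $\Delta\ge1/\eta'$, we may assume that $\Delta$ is large in terms of $\epsilon$. By the Chernoff bound and the Moser–Tardos algorithm [17], we can partition the vertices into $V_1,\dots,V_\rho$ so that every set $F_{v,j}=N(v)\cap V_j$ has size at most $D$. Let $H$ be the disjoint union of the graphs $G[V_j]$. For small $\eta'$, Section 3.2 applies to $H$ and to its induced subgraphs.

Perform a run on $H$. Give color $(i,j)$ to the vertices of $V_j$ that are output in round $i$. Put $\Psi_v=\sum_j\Psi_{F_{v,j}}$. These supermartingales start at $p=\rho e^{-\lambda\epsilon m}$, which is exponentially small in $\Delta$. Lemma 6 applies when $\Gamma$ joins vertices at distance at most $r_0=3s+3$ in $G$.

Let $\ell(v)$ be the distance in $G$ from $v$ to the set of failed vertices. Let $W=\{v:\ell(v)\le3\rho\}$.

*The components of $G[W]$ are small.* Let $r_1=r_0+3\rho$ and $a=\lceil3\ln n\rceil$. In a component $U$, choose a maximal set $A$ of failed vertices at pairwise distances above $r_0$. Every vertex of $U$ is within distance $r_1$ of $A$. Hence $|U|\le|A|\Delta^{r_1+1}$, and $A$ is connected in the power $G^{2r_1+1}$.

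That power has at most $n(e\Delta^{2r_1+2})^a$ connected sets of size $a$. By Lemma 6(a), some component has $|A|\ge a$ with probability at most $n(ep\Delta^{2r_1+2})^a\le1/4$. We repeat the run until every component has at most $a\Delta^{r_1+1}$ vertices.

*Each component can be solved separately.* For each component $U$, perform new runs on $H[U]$ until all sets $F_{v,j}\cap U$ with $v\in U$ are served. By Lemma 6(b), an attempt succeeds with probability at least $(1-2p)^{|U|}\ge e^{-a}$. So the expected time is polynomial.

*The colorings can be combined.* A vertex $e\in V_j$ follows the new run if $\ell(e)<3j$, and the old run if $\ell(e)>3j$. It stays uncolored if $\ell(e)=3j$. Every color class remains independent.

Fix a vertex $v$. If $\ell(v)\le3j-2$, then all of $F_{v,j}$ follows a new run, which serves it. If $\ell(v)\ge3j+2$, then all of $F_{v,j}$ follows the old run, in which $v$ did not fail. At most one index $j$ is in neither case. So $v$ has at least $4m(\deg(v)/D-12)$ colored neighbors. As $4m\le D$ and $\Delta/D\ge\rho-2$, it has at most $\Delta-4m(\rho-14)$ uncolored neighbors. □

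*Proof of Theorem 3.* We may assume that $G$ has more than $\Delta/4$ vertices. Put $\eta=\epsilon\eta'$. Apply Lemma 7 repeatedly until the degree bound falls below $\epsilon\Delta$ or at most one vertex remains. Each application lowers the bound by $4(1-14\epsilon)$ per color used, and keeps it positive. Color the remaining vertices greedily. The total number of colors is at most
$$\frac{\Delta}{4(1-14\epsilon)}+\epsilon\Delta+1=\Big(\frac14+O(\epsilon)\Big)\Delta.\qquad\square$$

*Proof of Theorem 1.* Let $G$ be the graph on $X$ that joins two elements if they share a part in some matroid. Covers correspond to colorings of $G$. No neighborhood contains $k+1$ independent vertices, so the maximum degree satisfies $\Delta\le k\chi(G)$.

If $\chi(G)\le\eta\Delta$, then Theorem 3 gives the required ratio. Otherwise greedy coloring uses at most $\Delta+1\le(1/\eta+1)\chi(G)$ colors, which suffices for large $k$. We run both algorithms and return the better coloring. The first is given a polynomial time limit and is repeated to make its failure probability small. □

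## 4. Hardness of Covering Partition Matroids

We reduce from constraint satisfaction problems (CSPs). In an *$r$-partite* CSP the variables form $r$ classes, and each constraint has one variable from each class. The alphabet has size $R$, and every constraint has the same number $T$ of satisfying tuples. The *value* is the largest fraction of the constraints that one assignment satisfies.

For $c\ge1$, call a CSP *$c$-balanced* if some random assignment induces each satisfying tuple of each constraint with probability at least $1/(cT)$. Again fix $\epsilon\le1/100$ with $1/\epsilon$ an integer.

### 4.1. Encoding Constraints by Partition Matroids

The following gadget makes $d$ occurrences of a variable agree. It uses only about $d$ matroids, even when the alphabet is much larger than $d$.

**Lemma 8.** *Let $b$ be a prime and $h\ge1$. There are $\kappa=(b-1)(b+1)^h+2^hb^h$ linear maps $L_t:\mathbb F_b^{2^h}\to\mathbb F_b^{h+1}$ such that, for every $a\ne0$ and every $y$, some $t$ has $L_ta=y$.*

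*Proof.* Targets with first coordinate $y_1=0$ are reached by the $2^hb^h$ maps $a\mapsto a_iy'$, where $i\in[2^h]$ and $y'_1=0$.

We show by induction on $h\ge0$ that $(b-1)(b+1)^h$ maps reach all targets with $y_1\ne0$. For $h=0$, take the multiplications by nonzero scalars. To pass to $h+1$, write the input as $(a',a'')$. Replace each map $L$ by the $b$ maps
$$(a',a'')\mapsto\big(L(a''-\mu a'),\ \mu\,[L(a''-\mu a')]_1\big),\qquad\mu\in\mathbb F_b,$$
and the further map $(a',a'')\mapsto(La',[La'']_1)$.

Given a target $(y,z)$, put $\mu=z/y_1$. If $a''\ne\mu a'$, choose $L$ with $L(a''-\mu a')=y$ and use the map indexed by $\mu$. Otherwise $a'\ne0$. Choose $L$ with $La'=y$ and use the further map. □

Put $R=b^{2^h}$ and $d=b^{h+1}$. We fix $h$ with $(h+1)/2^h\le\epsilon/2$. Given $r$ and a large $k$, let $b$ be the largest prime with $r\kappa\le k$. As $b$ grows, both $\kappa/d$ and the ratio of consecutive primes tend to 1. So for large $k$,
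$$k\le(1+\epsilon)rd,\qquad ed\le R^\epsilon.\tag{9}$$

**Lemma 9.** *Consider an $r$-partite CSP in which each variable occurs at most $d$ times. In polynomial time one can construct an integer $m$ and $k$ partition matroids whose intersection $M$ has the following properties.*

- *If the value is at most $\nu$, then $\alpha(M)\ge mT/\nu$.*
- *If the CSP is $c$-balanced, then $\alpha(M)\le(1+\epsilon)cmT$.*

*Proof.* Identify the alphabet with $\mathbb F_b^{2^h}$. Give the occurrences of each variable distinct *ports* in $\mathbb F_b^{h+1}$. The ground set has $m$ copies of each pair consisting of a constraint and one of its satisfying tuples.

There is one matroid for each $(i,t)\in[r]\times[\kappa]$. Suppose that the $i$th variable of an element is $v$, with port $y$ and value $a$. Then the element lies in the part named $(v,\,y+L_ta)$. The other $k-r\kappa$ matroids are free.

By Lemma 8, two elements that give different values to a variable share a part. Copies of an element also share a part. Elements of different constraints that agree on their common variables share no part, because their ports differ. So a set is common independent exactly when it has at most one element per constraint and its tuples are consistent. This proves the first claim.

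For the second, draw $\lfloor(1+\epsilon)cmT\rfloor$ assignments independently. Take $m$ to be a sufficiently large multiple of the logarithm of the instance size. By the Chernoff bound, with positive probability every satisfying tuple is induced at least $m$ times. Each assignment covers one copy of each satisfying tuple that it induces. □

### 4.2. Reducing the Number of Occurrences

Suppose that an $r$-partite CSP is given as a list of $N$ constraints. By repeating the list, we may assume that $N$ is large. Form its *sparse instance* as follows.

1. Give each variable $N^3$ copies for each of its occurrences. Each class now has $n=N^4$ variables.
2. Draw $\lfloor(1-\epsilon)dn\rfloor$ constraints independently from the list. In each, replace every variable by a uniformly random copy.
3. Discard the constraints that contain a variable with more than $d$ occurrences.

Each variable of a drawn constraint is uniform in its class. For large $d$, the Chernoff and Markov inequalities show that at least $(1-2\epsilon)dn$ constraints remain, with probability at least $0.99$.

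**Lemma 10.** *If the original CSP has value at most $R^{-1+4\epsilon}$, then with probability $1-o(1)$ no assignment satisfies $(1+7\epsilon)rn$ of the drawn constraints.*

*Proof.* An assignment to the copies defines a random assignment to the original variables. It therefore satisfies each draw with probability at most $R^{-1+4\epsilon}$. Let $y=\lceil(1+7\epsilon)rn\rceil$. By (9), it satisfies $y$ draws with probability at most
$$\big(edn\,R^{-1+4\epsilon}/y\big)^y\le R^{-(1-5\epsilon)y}\le R^{-(1+\epsilon)rn}.$$
There are only $R^{rn}$ assignments. □

In this case the sparse instance has value at most $(1+O(\epsilon))r^2/k$, and this remains true if $o(n)$ more constraints are removed. Suppose that Yes instances of an NP-hard problem instead lead to $c$-balanced sparse instances. Then Lemma 9 gives a gap in the cover number of
$$(1-O(\epsilon))\,\frac{k}{cr^2}.\tag{10}$$

### 4.3. A Linear Gap from NP-Hardness

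We use Chan's theorem [7, Theorem 1.1] in the following special case. For every $R\ge2$ and $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $1/R+\delta$, for 3-partite systems of equations $x+y+z=a$ over $\mathbb Z_R$.

*Proof of the first part of Theorem 2.* Take $\delta\le\min(1/R,1/(20d))$. Introduce two new variables $u,u'$, each in its own class, and add $u+u'$ to the left side of every equation. The value is unchanged, since a constant can be absorbed into the first class. Thus $r=5$ and $T=R^4$, and Lemma 10 applies in the No case.

In the Yes case, copy a good assignment to the sparse instance, with all copies of $u$ and $u'$ set to zero. Each violated equation defines an edge between a random copy of $u$ and a random copy of $u'$. The expected number of cycles among these edges is at most $\sum_{j\ge1}(\delta d)^{2j}<0.01$. If there is no cycle, then changing the copies of $u$ and $u'$ along the forest gives a second assignment that satisfies all the violated equations.

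Choose one of the two assignments at random. Add a random constant to each class, uniformly subject to the five constants summing to zero. This shows that the instance is 2-balanced. By (10), the gap is $(1-O(\epsilon))k/50$. □

### 4.4. Constraints That Recover from Errors

A unique game is a biregular bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[q]$ on each edge. A labeling $\psi$ satisfies $uv$ if $\pi_{uv}(\psi(v))=\psi(u)$. The Unique Games Conjecture [13] states that for every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

For $f:\mathbb Z_R^t\to[0,1]$ and a character $\xi$, let $|\xi|$ be the number of nontrivial coordinates of $\xi$. Put
$$\mathrm{Stab}_\epsilon(f)=\sum_\xi\epsilon^{|\xi|}|\hat f(\xi)|^2,\qquad \mathrm{Inf}^{\le K}_i(f)=\sum_{\xi_i\ne0,\ |\xi|\le K}|\hat f(\xi)|^2.$$
We use the Majority Is Stablest theorem [18, Theorem 4.4], together with the hypercontractive bound $\mu^{2/(1+\epsilon)}$ on the Gaussian stability of a set of measure $\mu$. They give $K$ and $\tau>0$, depending only on $R$ and $\epsilon$, such that
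$$\mathbb Ef=1/R\ \text{ and }\ \max_i\mathrm{Inf}_i^{\le K}(f)\le\tau\quad\Longrightarrow\quad\mathrm{Stab}_\epsilon(f)\le2R^{-2+2\epsilon}.\tag{11}$$

Fix $B\subseteq\mathbb Z_R$ with $|B|\le R^\epsilon$, such that the average over $B$ of each nontrivial character has absolute value at most $\epsilon$. For large $R$, a random set of size $O(\epsilon^{-2}\log R)$ works. Our constraints have the form $X'-X\in B+a$, so $r=2$ and $T=R|B|$.

The *walk* on such a CSP repeatedly picks a uniformly random constraint at the current variable and moves to its other variable.

**Lemma 11.** *Assume the Unique Games Conjecture. There is $\Lambda=\Lambda(\epsilon)$ such that, for all large $R$ and every $\zeta>0$, it is NP-hard to distinguish the following two cases for these CSPs.*

- ***No:*** *The value is at most $R^{-1+4\epsilon}$.*
- ***Yes:*** *The constraints can be divided into good and bad ones with two properties. First, some random assignment induces each satisfying pair of each good constraint with probability at least $(1-\epsilon)/T$. Second, from every starting variable and for every $i>\Lambda$, step $i$ of the walk uses a bad constraint with probability at most $\zeta$.*

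*Proof.* Let $\gamma=\epsilon/10$, and choose an integer $\Lambda$ with $(1-\gamma)^\Lambda\le\gamma$. We will choose a large $\ell$ and then a small $\delta$.

*Construction.* The two classes of variables are tables $F(v,x)$ and $F'(v,x)$, indexed by $v\in V^\ell$ and $x\in(\mathbb Z_R^q)^\ell$. The tables are folded, meaning that $F(v,x+a\mathbf1)=F(v,x)+a$, and likewise for $F'$. So each table has one variable per orbit.

To draw a constraint, do the following independently for each block $j\in[\ell]$.

1. Draw $u_j\in U$, $z_j\in\mathbb Z_R^q$ and $b_j\in B^q$ uniformly.
2. With probability $1-\gamma$, let $v_j$ be a random neighbor of $u_j$ and let $x_j=z_j\circ\pi_{u_jv_j}$. Otherwise *refresh*, by drawing $(v_j,x_j)$ uniformly.
3. Draw $(v'_j,x'_j)$ independently in the same way, with $z_j+b_j$ in place of $z_j$.

The constraint is $F'(v',x')-F(v,x)\in B$. Listing the outcomes with multiplicities gives a CSP of polynomial size.

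*The Yes case.* Let $\psi$ satisfy a $1-\delta$ fraction of the game, where $\delta\le\gamma$. Say that block $j$ *yields* the difference $x'_j(\psi(v'_j))-x_j(\psi(v_j))$. Call a constraint good if every member of $B$ is yielded by at least $(1-\epsilon)\ell/|B|$ blocks.

Choose $j\in[\ell]$ and $a\in\mathbb Z_R$ uniformly, and set both tables to $x_j(\psi(v_j))+a$. This random assignment has the first property.

Adding a constant to both $x$ and $x'$ preserves the distribution and preserves goodness. We may therefore analyze the walk on pairs $(v,x)$ instead of orbits. There the blocks evolve independently. At each step, a block is refreshed on the arrival side with probability $\gamma$, independently of the past. From then on it is stationary.

So at any step $i>\Lambda$, each block yields a given member of $B$ with probability at least
$$\frac{(1-\gamma)(1-2\gamma-2\delta)}{|B|}\ge\frac{1-\epsilon/2}{|B|}.$$
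For large $\ell$, the Chernoff bound gives the second property.

*The No case.* For $u\in U^\ell$ let $f_u(z)=\Pr[F(v,x)=0\mid u,z]$, and define $f'_u$ from $F'$ in the same way. By folding, $\Pr[F(v,x)=a\mid u,z]=f_u(z-a\mathbf1)$. In particular both functions have mean $1/R$. Expand the probability of each of the $R|B|$ accepted pairs in characters. By the choice of $B$, the satisfied fraction is at most
$$R|B|\ \mathbb E_u\sum_\xi\epsilon^{|\xi|}|\hat f_u(\xi)||\hat f'_u(\xi)|\le\frac{R|B|}2\,\mathbb E_u\big[\mathrm{Stab}_\epsilon(f_u)+\mathrm{Stab}_\epsilon(f'_u)\big].\tag{12}$$

We claim that $f_u$ has an influence above $\tau$ for at most an $R^{-2}$ fraction of the tuples $u$. Here and below, influences are truncated at degree $K$. Suppose not. Then we can fix a block $j$, and all coordinates of $u$ except $u_j$, so that at least an $R^{-2}/\ell$ fraction of the $u_j$ have such an influence in block $j$. Label each such $u_j$ by an influential coordinate.

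For $v\in V$, let $g_v(x_j,z_{-j})$ be the probability that $F=0$, given $v_j=v$, $x_j$, and the other blocks of $u$ and $z$. Apart from a term that does not depend on $z_j$, the function $f_u$ equals
$$(1-\gamma)\,\mathbb E_{v\sim u_j}\,g_v(z_j\circ\pi_{u_jv},z_{-j}).$$
Influences are convex and at most 1. So for at least a $\tau/2$ fraction of the neighbors $v$ of a labeled $u_j$, the matching coordinate of $g_v$ has influence at least $\tau/2$.

Each $g_v$ has at most $2K/\tau$ such coordinates in block $j$. Label $v$ by a random one. In expectation this satisfies at least a $\tau^2/(4KR^2\ell)$ fraction of the game, which is a contradiction for small $\delta$.

The same claim holds for $f'_u$. By (11) and (12), the value is at most $3|B|R^{-1+2\epsilon}\le R^{-1+4\epsilon}$. □

### 4.5. Covering the Bad Constraints

Form the sparse instance of the CSP in Lemma 11, and view its constraints as the edges of a bipartite multigraph. Let $g=\lceil\ln n/(4\ln d)\rceil$. Remove all edges that lie on cycles of length at most $2g$, and call the result $G$.

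Every original variable has at least $N^3$ copies. So the expected number of cycles of length $t$ is at most $nd^t/N^3=n^{1/4}d^t$. Since $d^{2g}\le d^2\sqrt n$, only $o(n)$ edges are removed, with probability $1-o(1)$.

**Lemma 12.** *If $\zeta$ is small enough in terms of $d$ and $\epsilon$, then in the Yes case $G$ is $(1-\epsilon)^{-2}$-balanced with probability $1-o(1)$.*

*Proof.* Let $\rho=1/\epsilon$. Let $W$ be the set of vertices within distance $\rho$, in $G$, of an endpoint of a bad edge. We first show that $G[W]$ is a forest with probability $1-o(1)$.

If it is not, then it contains a path with $g$ edges. Put $L=\Lambda+2\rho+3$ and $j=\lfloor g/L\rfloor$, and mark the vertices at positions $L,2L,\dots,jL$ of the path. From each marked vertex, choose a path with at most $\rho+1$ edges whose last edge is bad. Call these last edges *designated*.

By the girth condition, the union of all these paths is a tree when $n$ is large. It has at most $2g$ edges. Together with its designated edges, it has one of at most $(2\rho+3)^{2j}$ shapes.

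Fix a shape, rooted at the start of the long path, and count its copies among the drawn constraints. There are $2n$ choices for the root. Each further edge is one of at most $dn$ draws. A draw contains a prescribed vertex with probability $1/n$, and given that it does, it is distributed as a step of the walk.

Reveal the tree in order along the long path. Once everything attached up to position $iL+\rho+1$ is known, the next designated edge lies more than $\Lambda$ unrevealed steps further on. The first designated edge is likewise more than $\Lambda$ steps from the root. By Lemma 11, the expected number of copies, over all shapes, whose designated edges are all bad is at most
$$2n\,d^{2g}\big((2\rho+3)^2\zeta\big)^j.$$
Since $n\le d^{4g}$, this is $o(1)$ when $(2\rho+3)^2\zeta\le d^{-7L}$.

Now suppose that $G[W]$ is a forest. Give the root of each tree a uniform value, and choose the difference along each edge uniformly from its allowed set. This induces each satisfying pair of each forest edge with probability $1/T$.

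Choose $i\in[\rho]$ uniformly. Use the forest assignment at the vertices whose distance from the endpoints of bad edges is less than $i$. Use the assignment of Lemma 11 elsewhere. The ends of a given edge use different assignments for at most one value of $i$. Both ends of a bad edge always use the forest assignment. So every satisfying pair of every edge is induced with probability at least $(1-\epsilon)^2/T$. □

*Proof of the second part of Theorem 2.* Lemma 10 handles the No case of Lemma 11, and Lemma 12 handles the Yes case. With $r=2$ and $c=(1-\epsilon)^{-2}$, the gap (10) is $(1-O(\epsilon))k/4$. The reduction succeeds with probability at least $0.9$, and $\epsilon$ was arbitrary. □

## 5. Applications

In this section $k$ is large, and "optimal" refers to the constant $1/4$ under both assumptions of Theorem 2.

1. **Hypergraph coloring.** The proof of Theorem 1 does not need the hypergraph to be $k$-partite. It gives an optimal $(1/4+\epsilon)k$-approximation for the chromatic index of any hypergraph whose edges have at most $k$ vertices. Equivalently, it approximates the makespan of unit jobs that each need at most $k$ specified machines at once.

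2. **Graphs with no induced $K_{1,k+1}$.** That proof uses only the inequality $\Delta\le k\chi(G)$. So the same ratio holds for coloring these graphs. It is optimal, since the graphs arising from $k$ partition matroids are of this kind. For the same reason, the constant in Theorem 3 is optimal.

3. **Other matroids.** A partition matroid is graphic, laminar, transversal and a gammoid, so Theorem 2 applies to each of these classes. Assuming only $NP\not\subseteq BPP$, the $O(k)$ ratio in [12, Corollary 4] has the right order. Together with [6], the best ratio for $k$ general matroids is $\Theta(k)$.

## 6. Conclusion and Open Problems

Our algorithm handles only unit-capacity partition matroids, and our bounds concern large $k$. This leaves several questions.

- Under the assumptions of Theorem 2, the leading constant for general matroids lies between $1/4$ and $1$. Is it $1/4$? Property (1) need not survive the contraction of an independent set, so Lemma 4 does not extend directly.
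- Can hardness $(1/4-\epsilon)k$ be proved without going through unique games?
- What is the best ratio for three partition matroids?
- Can Theorem 3 be achieved in time $f(\epsilon)\,n^{O(1)}$ on $n$-vertex graphs?
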